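\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\NO}{\mathrm{NO}}
\newcommand{\YES}{\mathrm{YES}}
\newcommand{\Bad}{\mathrm{Bad}}

\title{The Message Complexity of MST and Connectivity\\ in Polynomially Many Rounds of Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the expected number of messages which randomized algorithms need to find a spanning forest and a \emph{Minimum Spanning Tree} (MST) in the congested clique. We assume that nodes know each other's IDs, messages have $O(\log n)$ bits, and the number of rounds is at most polynomial. The answer is $\Theta(n)$ for a spanning forest and $\Theta(n\log n)$ for MST. Thus the two problems, which have the same asymptotic round complexity, are separated by their message complexity.

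The main result is the $\Omega(n\log n)$ lower bound. It puts no restriction on the contents of messages, allows shared randomness, and holds in the KT$_1$ CONGEST model as well. Our algorithms work in polylogarithmically many rounds. In the clique, they improve on the $O(n\log n)$ and $O(n\log^2 n/\log\log n)$ messages of King, Kutten and Thorup [PODC 2015].
\end{abstract}

\section{Introduction}

In the congested clique, each of $n$ nodes starts with its incident edges in an input graph $G(V,E)$. In a round, it may send $O(\log n)$ bits to every other node. Jurdzi\'nski and Nowicki \cite{JN18} showed that MST takes $O(1)$ rounds in this model. They solve the \emph{Connected Components} problem (CC), and obtain MST by running $\sqrt n$ related instances of CC side by side. So weights cost nothing as long as only rounds are counted.

This reduction relies on the spare bandwidth of the clique. We ask whether weights are still free when every message has to be paid for: \emph{does a minimum spanning tree require asymptotically more messages than an arbitrary one, even when time is plentiful?} Both trees are described by $O(n)$ words, and both can be found with $n\log^{O(1)}n$ messages. We show that it does, and that the gap is $\Theta(\log n)$.

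\subsection{Related work}

The round complexity of MST was reduced in \cite{LPPP05,HPPSS15,GP16,JN18}, and $O(1)$ rounds suffice even deterministically \cite{Now21}. Reducing the number of messages is suggested in the conclusions of \cite{JN18}. For the case that nodes know each other's IDs (KT$_1$), Hegeman et al.\ \cite{HPPSS15} proved an $\Omega(n)$ lower bound and gave an MST algorithm with $n\log^{O(1)}n$ messages and polylogarithmically many rounds. Faster algorithms with more messages are given in \cite{PS16}. The smallest message bounds we know of are those of King, Kutten and Thorup \cite{KKT15}, which hold even in CONGEST: $O(n\log n)$ for a spanning forest and $O(n\log^2n/\log\log n)$ for MST.

Related lower bounds concern more restricted settings. The classical bound of \cite{AGPV90} limits the way in which IDs are used, or needs a huge ID space, and is circumvented by hashing \cite{KKT15}. If each node sends a single message to a referee, then $\Theta(\log^3 n)$ bits per node are necessary and sufficient for a spanning forest \cite{AGM12,NY19}. Theorem~\ref{t:cc} shows that this bound does not survive interaction.

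Closest to our lower bound are the $\Omega(\log^2n)$-bit bounds on labeling schemes for trees \cite{GPPR04,KKKP04} and on local certificates of MST \cite{KK07}. We borrow their recursive counting argument. They do not themselves bound the number of messages, since in the clique one node can hold the whole tree and question the others adaptively. We know of no earlier superlinear bound for MST which covers all randomized KT$_1$ algorithms with polynomially many rounds.

\subsection{Our result}

\begin{theorem}\label{t:lower}
Consider a randomized congested clique algorithm, possibly with shared randomness, which runs for $n^{O(1)}$ rounds. Assume that on each connected graph with weights in $[n]$ it finds an MST with probability at least $0.99$. Then it sends $\Omega(n\log n)$ messages in expectation on some such graph.
\end{theorem}

Some limit on rounds is necessary, since otherwise a node can encode its whole input in the time at which it sends one message \cite{HPPSS15}. Every CONGEST algorithm is also a clique algorithm, and our hard graphs have diameter two. This gives the following corollary.

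\begin{corollary}
Theorem~\ref{t:lower} holds in the KT$_1$ CONGEST model, already for networks of diameter two.
\end{corollary}

The bound is tight in the clique, and it is caused by the weights.

\begin{theorem}\label{t:mst}
A randomized congested clique algorithm finds a minimum spanning forest with high probability, using $\log^{O(1)}n$ rounds and $O(n\log n)$ messages in expectation.
\end{theorem}

\begin{theorem}\label{t:cc}
A randomized congested clique algorithm finds the connected components and their spanning trees with high probability, using $\log^{O(1)}n$ rounds and $O(n)$ messages in expectation.
\end{theorem}

Theorem~\ref{t:cc} matches the $\Omega(n)$ bound of \cite{HPPSS15}.

\subsection{Preliminaries}

Nodes have IDs in $[n]=\{1,\dots,n\}$ and address each other by IDs. A message, or \emph{word}, has $\Theta(\log n)$ bits, and weights have $O(\log n)$ bits. Local computation is unrestricted. With high probability (whp) means with probability $1-n^{-c}$ for an arbitrarily large constant $c$. Logarithms are binary.

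Node $1$ is the \emph{coordinator}, and it has to output the forest. Up to $O(n)$ messages, this is equivalent to each node knowing its incident forest edges.

\subsubsection{Long messages and shared randomness}

The coordinator can exchange messages of total length $m$ words with any set of nodes using $O(m)$ messages and $O(1+m/n)$ rounds. It learns the lengths, assigns relay nodes to the words cyclically, and each word travels through its relay. All our exchanges have $m\le n\log^{O(1)}n$ whp.

We describe algorithms with shared randomness, and stop them after a polylogarithmic number of rounds. Their worst-case cost is then polynomial, so low-probability failures do not affect the expected cost.

Shared randomness is removed by Newman's argument \cite{New91}. There are $2^{O(n^2\log n)}$ inputs. By Hoeffding's inequality, some fixed list of $n^{O(1)}$ random strings preserves, on every input, both the error probability and the expected cost up to an additive $n^{-c}$. The coordinator picks a random index into this list and sends it to all nodes.

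\subsubsection{Graph terminology}

The neighbourhood and the degree of $v$ are $N(v)$ and $d(v)$. The coordinator maintains a forest, whose trees are called \emph{components}. The component of $v$ is $C(v)$. The set of edges with exactly one end in $X$ is $\partial X$, and $X$ is \emph{growable} if $\partial X\ne\emptyset$. The size of a maximum matching in $\partial X$ is $\nu(X)$. By K\H{o}nig's theorem, it equals the size of a minimum vertex cover of $\partial X$. Our algorithms compare edges by their \emph{keys}: the weight followed by the IDs of the ends.

\subsubsection{Information theory}

We write $H$, $I$ and $\KL$ for entropy, mutual information and divergence. We use their chain rules and Pinsker's inequality. We also use \emph{superadditivity}: the divergence from a product distribution is at least the sum of the divergences of the marginals. In particular, $\sum_i I(X_i;Y)\le I((X_i)_i;Y)$ for independent $X_i$. The notation $P\approx Q$ means that the total variation distance is $o(1)$.

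\section{High-level description of our solution}

\paragraph{Connected Components.}
The coordinator runs Boruvka's algorithm. A typical phase can afford only $O(n/\log n)$ messages, so it must rely on sketches collected beforehand, of $O(1)$ words per node. If $\partial X$ has a large matching, a small random set of nodes induces an edge of $\partial X$, and only these nodes need to supply a sketch for the phase. Otherwise $\partial X$ has a small vertex cover. We give a one-word sketch which reveals such covers and can be reused in all phases. A node of the cover then finds an edge of $\partial X$ after exchanging about $|X|$ \emph{bits} with the coordinator.

\paragraph{Minimum Spanning Tree: upper bound.}
A randomized recursion finds the lightest edge of $\partial X$ with $O(|X|)$ messages. So a Boruvka phase costs $O(n)$.

\paragraph{Minimum Spanning Tree: lower bound.}
Most nodes, called rows, are placed at the leaves of a binary hierarchy of depth $L=\Theta(\log n)$. Each split has a random $L$-bit threshold, and only edges heavier than the threshold connect its two sides. Intuitively, a row has to learn the $L$ thresholds above it before it can help to rule out a lighter connection. This takes $L^2$ bits.

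We plant one such light edge at a row $u$, and change heavier edges so that the transcript stays the same. The difficulty is that every edge is known to two nodes, so each change which hides the new edge from $u$ must be hidden from a neighbour too. However, the relevant neighbours do not know on which side of the split $u$ lies, and for a row of the other side the new edge would be legal. It therefore suffices to find a change consistent with \emph{two} message histories of $u$, one for each side. Such a change exists unless these histories together nearly determine the threshold. An entropy argument shows that short histories can do so on few levels only.

\section{Connectivity with $O(n)$ messages}

Let $t=\lceil\sqrt{\log n}\rceil$. We use five procedures. Each takes polylogarithmically many rounds whp, and all bounds on messages and bits are in expectation. The set $X$ is known to the coordinator and is independent of the randomness of the procedure.

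The first procedure is a counterpart of the Sparsification Phase of \cite{JN18}, which builds components larger than the degrees of their nodes but communicates over all edges.

\begin{lemma}\label{l:size}
With $O(n)$ messages, the coordinator can learn all degrees and build a forest in which $d(v)\le 2|C(v)|$ for each $v$.
\end{lemma}

\begin{lemma}\label{l:light}
With $O(|X|)$ messages, the coordinator whp finds the lightest edge of $\partial X$ or learns that $\partial X=\emptyset$.
\end{lemma}

\begin{lemma}\label{l:cover}
There is a sketch of $O(1)$ words per node, not depending on $X$, with the following property. Given the sketches and $O(|X|/\log n)$ further messages, the coordinator whp decides whether $\nu(X)\le t$ and, if so, lists all minimum vertex covers of $\partial X$.
\end{lemma}

\begin{lemma}\label{l:open}
Given an end $v$ of an edge of $\partial X$, the coordinator can find an edge of $\partial X$ incident to $v$ with
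\[
O\Big(1+\log|X|+\frac{|X|}{\log n}\,\log\big(2+d(v)/|X|\big)\Big)
\]
messages. It succeeds with probability at least $1/2$ if $v\in X$, and with probability $1$ otherwise.
\end{lemma}

\begin{lemma}\label{l:large}
There is a sketch of $O(1)$ bits per node, not depending on $X$ and with lengths determined by shared randomness, with the following property. If $\nu(X)>t$, then given the sketches and $O(1+|X|/\log n)$ further messages, the coordinator finds an edge of $\partial X$ with probability $\Omega(1)$.
\end{lemma}

\begin{algorithm}
\caption{SpanningForest}\label{a:cc}
\begin{algorithmic}[1]
\State build the forest of Lemma~\ref{l:size}
\State each node sends one sketch of Lemma~\ref{l:cover} to the coordinator
\State each node sends the concatenation of independent sketches of Lemma~\ref{l:large}, one for each phase
\For{$\Theta(\log n)$ phases}
 \For{each component $X$, in parallel}
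  \State apply Lemma~\ref{l:cover} to $X$\label{s:cover}
  \If{$1\le\nu(X)\le t$}
   \State apply Lemma~\ref{l:open} to the smallest node $v$ lying in a minimum vertex cover of $\partial X$
  \ElsIf{$\nu(X)>t$}
   \State apply Lemma~\ref{l:large} with the sketches of this phase
  \EndIf
 \EndFor
 \State merge components along the edges found
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:cc}]
Consider an ideal execution of Alg.~\ref{a:cc}, in which an oracle supplies the correct answers in step~\ref{s:cover}. These answers depend only on $G$ and $X$. Hence the components of the ideal execution are independent of the reused sketch, and Lemma~\ref{l:cover} applies to each of them. By the union bound, the real execution agrees with the ideal one whp.

In a phase, each growable component merges with probability $\Omega(1)$. So the number $n_i$ of growable components after $i$ phases satisfies $\E n_i\le\beta^i n$ for a constant $\beta<1$. Whp none is left at the end.

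The first three steps cost $O(n)$ messages. The terms $O(|X|/\log n)$ sum to $O(n)$ over all phases. The terms $O(1+\log|X|)$ are paid for growable components only, and sum to
\[
O\Big(\sum_i\sum_X\sqrt{|X|}\Big)=O\Big(\sum_i\sqrt{n\,n_i}\Big),
\]
which is $O(n)$ in expectation.

Finally, suppose that Lemma~\ref{l:open} is applied to $X$ and $v$, and let $X^+\supseteq X$ be the component after the phase. Then $v\in X^+$, so $d(v)\le2|X^+|$ and $\log(2+d(v)/|X|)\le 2+\log(|X^+|/|X|)$. Charge this quantity, divided by $\log n$, to each node of $X$. The charges of a node telescope to $O(1)$.
\end{proof}

\subsection{Graph sparsification: Proof of Lemma~\ref{l:size}}

The nodes report their degrees. Call $v$ \emph{hungry} if $d(v)>2|C(v)|$. An epoch starts with the set $U$ of currently hungry nodes. The coordinator repeatedly asks a random node of $U$ for a random incident edge and merges along it, until at most half of $U$ is hungry.

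Up to that moment, each request causes a merge with probability at least $1/4$. There are fewer than $n$ merges, so all epochs together make $O(n)$ requests, in expectation and whp. There are $O(\log n)$ epochs. Within an epoch, we issue requests in batches of sizes $1,2,4,\dots$ and discard the answers left over at its end. This at most doubles the cost. \qed

\subsection{The lightest outgoing edge: Proof of Lemma~\ref{l:light}}

We combine the parity tests of \cite{AGM12,KKT15} with Chan's randomized optimization technique \cite{Cha99}. A \emph{cell} is a pair $(I,J)$ of intervals of IDs. It contains the edges with one end in $I$ and the other in $J$. Its size is $m=|X\cap I|+|X\cap J|$.

With $O(m)$ messages one can test whether a cell contains an edge of $\partial X$ below a given key. Each pair of nodes gets a fresh random word. Each node of $X\cap(I\cup J)$ returns the XOR of the words of its edges which lie in the cell and are below the key. Edges inside $X$ cancel in the total, so whp the total is nonzero iff the answer is positive.

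Starting from $([n],[n])$, we find the lightest edge of $\partial X$ in a cell as follows.
\begin{itemize}
\item If $m\le128$, the nodes of $X\cap(I\cup J)$ are told this set and answer directly.
\item Otherwise, at recursion depth $\lceil\log\log n\rceil$, we run binary search on the key at cost $O(m\log n)$.
\item Otherwise, we cut each of $I,J$ into $16$ intervals which divide $X$ evenly. This gives $256$ cells of size at most $m/16+2\le 5m/64$. We visit them in random order, and recurse only when the test shows an edge lighter than the best one found so far.
\end{itemize}
The $i$th visited cell causes a recursive call with probability at most $1/i$. As $\frac5{64}\sum_{i\le256}\frac1i<\frac12$, the expected total size of the calls halves at each depth. Thus the expected cost is $O(|X|)$, including the binary searches. The number of calls is at most $256^{O(\log\log n)}=\log^{O(1)}n$. \qed

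\subsection{Small vertex covers: Proof of Lemma~\ref{l:cover}}

We use the classical relation between matchings and ranks of random matrices \cite{Lov79}. Let $\F$ be the field with $2^t$ elements, and let $r=c_0t$ for a large constant $c_0$. Each pair $\{u,v\}$ gets a random nonzero $c_{uv}\in\F$. Let $Q$ be a uniformly random $r\times n$ matrix over $\F$ with columns $h_v$. The sketch of $v$ is
\[
g_v=\sum_{u\in N(v)}c_{uv}h_u ,
\]
which has $rt=O(\log n)$ bits.

Let $A$ be the symmetric $n\times n$ matrix with entries $c_{uv}$ on $\partial X$ and zeros elsewhere. The coordinator can compute
\[
Y=\sum_{v\in X}\big(h_vg_v^T+g_vh_v^T\big)=QAQ^T,
\]
because each edge inside $X$ contributes the same matrix twice.

We always have $\rk A\le2\nu(X)$. Apply the Schwartz--Zippel lemma to the minor given by a matching. It shows that
\begin{equation}\label{e:generic}
\rk A\ge2\min\{\nu(X),t+1\}
\end{equation}
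except with probability $(t+1)/(2^t-1)=o(1/\log n)$. Now fix $A$ and consider the randomness of $Q$.

\emph{Case 1: $\rk A>2t$.} The matrix $A$ is alternating, so it is congruent to $J\oplus A'$ with $J$ nonsingular of order $2t+2$. Hence $Y=Q_1JQ_1^T+Y'$, where $Q_1$ is uniform and independent of $Y'$. If $\rk Y'>4t+2$, then $\rk Y>2t$. Otherwise, whp the columns of $Q_1$ are independent modulo the column space of $Y'$, and passing to the quotient again gives $\rk Y>2t$. On seeing this, the coordinator correctly reports $\nu(X)>t$.

\emph{Case 2: $\rk A\le2t$.} Let $U$ be the column space of $A$, and let $e_v$ be the unit vectors. Whp $Q$ is injective on $U+\langle e_v\rangle$ for every $v$. Then $\rk Y=\rk A$, and $h_v$ lies in the column space of $Y$ iff $e_v\in U$. So the coordinator learns $K=\{v: e_v\in U\}$.

A set $S\subseteq K$ covers $\partial X$ iff $A$ vanishes modulo $\langle e_v:v\in S\rangle$, applied on both sides. Since $A\in U\otimes U$ and $Q$ is injective on $U$, this holds iff $Y$ vanishes modulo $\langle h_v:v\in S\rangle$. Thus the coordinator can list all covers $S\subseteq K$ with $2|S|=\rk A$.

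If the list is nonempty, then $\rk A=2\nu(X)$ and the listed covers are minimum. Conversely, let $\rk A=2\nu(X)$ and let $S$ be any minimum cover. The columns of $A$ outside $S$ are supported on $S$, and their rank is at least $\rk A-|S|=|S|$. Hence $S\subseteq K$, and $S$ is listed. So a nonempty list is the correct answer, and the list is nonempty whenever \eqref{e:generic} holds.

If the list is empty, the coordinator collects fresh sketches from $X$ and tries again. An attempt costs $O(|X|)$ messages, and the expected number of additional attempts is $o(1/\log n)$. \qed

\subsection{From a node to an edge: Proof of Lemma~\ref{l:open}}

A \emph{$\delta$-filter} of a nonempty set $S$ is its image under a fresh random map $V\to[\lceil|S|/\delta\rceil]$ (cf.\ \cite{Blo70}). It takes $O(|S|\log(2/\delta))$ bits. An element outside $S$ passes the filter, that is, is mapped into the image, with probability at most $\delta$.

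If $v\in X$, the coordinator sends a $\frac12$-filter of $X$ to $v$. Then $v$ returns an edge to a neighbour which does not pass it, if there is one.

If $v\notin X$, we follow the disjointness protocol of \cite{HW07}. The coordinator holds $S=X$, and $v$ holds $S'=N(v)$. On receiving a filter, a party discards its elements which do not pass it. First, the coordinator sends a filter with $\delta=\min\{1,|X|/d(v)\}$. Then, in each iteration, the parties exchange $\frac12$-filters of their sets, and the coordinator asks whether a random element of $S$ is a neighbour of $v$. They stop at the first positive answer.

Let $m=|X\cap N(v)|\ge1$. These $m$ elements are never discarded. After $i$ iterations, the expected number of other elements is at most $2|X|2^{-i}$. Once it has dropped to $m$, each question succeeds with probability at least $1/2$. So the expected number of iterations is $O(1+\log(|X|/m))$, and their filters take $O(|X|+m\log(|X|/m))=O(|X|)$ bits. Adding the first filter and $O(1)$ words per iteration gives the bound. \qed

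\subsection{Large matchings: Proof of Lemma~\ref{l:large}}

Sample each node with probability $t^{-1/2}$, and give each node one of $T=\lceil\log^2n\rceil$ colours at random. \emph{Mark} each edge between sampled nodes with probability $1/2$. The \emph{class} of an edge is the unordered pair of colours of its ends. Each class gets a random tag of $10\lceil\log T\rceil$ bits. For each $i\le 2\log T+2$, each class is put in layer $i$ with probability $2^{-i}$.

For each layer, a sampled node sends the XOR of the tags of its marked edges whose class lies in the layer. Other nodes send nothing. The expected length is $O(t^{-1/2}\log^2T)=O(1)$.

Call a class \emph{odd} if it contains an odd number of marked edges of $\partial X$. Summing over $X$, the coordinator obtains the XOR of the tags of the odd classes in each layer. A matching of size $t+1$ has an edge with both ends sampled with probability at least $1-1/e$. So an odd class exists with probability $\Omega(1)$. Given that, some layer contains exactly one odd class with probability at least $1/8$. The probability that some layer shows the tag of a class which is not odd is $o(1)$. Thus the coordinator identifies an odd class with probability $\Omega(1)$.

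It then applies Lemma~\ref{l:light} in the subgraph induced by the two colours of this class. For $m\ge\max\{3,|X|/\log n\}$, some colour occurs $m$ times in $X$ with probability at most $T(e/\log n)^m$. Hence the expected cost is $O(1+|X|/\log n)$. \qed

\section{MST with $\Theta(n\log n)$ messages}

Theorem~\ref{t:mst} follows by applying Lemma~\ref{l:light} to all components in each of the $\lceil\log n\rceil$ phases of Boruvka's algorithm. The rest of this section proves Theorem~\ref{t:lower}.

\subsection{The hard distribution}

Let $q=2^L$ be the largest power of two with $6q^{13}\le n$, and put
\[
M=q^{10},\qquad p=L^{-6},\qquad k=L^3 .
\]
We write $\mu$ for the distribution of any number of independent bits, each equal to $1$ with probability $p$.

A \emph{prefix} is a binary string $\sigma$ of length $j\in\{0,\dots,L-1\}$, and $j$ is its \emph{level}. Besides the coordinator, the graph has \emph{columns} and \emph{rows}. There is a column $(\sigma,a,c,\gamma,e)$ for each prefix $\sigma$, \emph{thread} $a\in[q]$, \emph{position} $c\in[q]$, index $\gamma\in\mathbb Z_M$ and $e\in\{0,1,*\}$. The remaining nodes are rows. The numbers $n_c$ of columns and $n_r$ of rows are both $\Theta(q^{13})$.

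The distribution $P$ makes the following independent choices.
\begin{itemize}
\item Each prefix gets a uniform \emph{threshold} $\theta_\sigma\in[q]$. The list of all thresholds is $\vartheta$.
\item Each row gets a uniform \emph{address} $\lambda=\lambda_0\dots\lambda_{L-1}\in\{0,1\}^L$. For each level $j$ and thread $a$, it gets two uniform indices $\gamma,\gamma'\in\mathbb Z_M$. For each \emph{slot} $(j,a,c)$, it gets a bit drawn from $\mu$.
\item Rows receive a fixed set of IDs through a uniformly random bijection, and so do columns.
\end{itemize}
Consider a row and a level $j$. Let $\sigma$ be the first $j$ bits of its address, and call $s=\lambda_j$ its \emph{side}. Its slot $(j,a,c)$ \emph{points to} the column
\[
\begin{cases}
(\sigma,a,c,\gamma,*)&\text{if } c>\theta_\sigma,\text{ or if } c=\theta_\sigma \text{ and } s=1,\\
(\sigma,a,c,\gamma',s)&\text{otherwise.}
\end{cases}
\]
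If the bit of the slot is $1$, the row is joined to this column by an edge of weight $(L-1-j)q+c$. The coordinator is joined to all nodes with weight $Lq+1$. A node knows only its \emph{view}: its ID, and its edges with their weights and the IDs of their other ends.

The rows with the same $\sigma$ and $\gamma$ at $(j,a)$ form a \emph{$(j,a)$-group}. The \emph{columns of the group} are $(\sigma,a,c,\gamma,*)$ for $c\ge\theta_\sigma$. The one with $c=\theta_\sigma$ is its \emph{gate}. Only rows of side $1$ can be adjacent to the gate. The \emph{group bits} of a row are the bits of its slots which point to columns of the group.

\begin{fact}\label{f:plant}
Join a row of side $0$ to the gate of its $(j,a)$-group by an edge of weight $(L-1-j)q+\theta_\sigma$. This edge belongs to every MST.
\end{fact}
\begin{proof}
Take the rows and columns whose address or prefix starts with $\sigma0$, together with the columns $(\sigma,\cdot,\cdot,\cdot,0)$. The new edge leaves this set. Every other edge leaving it is heavier: it goes to the coordinator, or has level below $j$, or has level $j$ and position above $\theta_\sigma$.
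\end{proof}

Fix $h=\lceil n_r/L^5\rceil$ rows, called \emph{helpers}, and one further row $u$, before the IDs are drawn. Let $\NO_j$ be $P$ conditioned on $u$ having side $0$ at level $j$ and bit $0$ in slot $(j,a,\theta_\sigma)$. Let $\YES_j$ be obtained from $\NO_j$ by adding the edge of Fact~\ref{f:plant} at $u$. By symmetry, these distributions on graphs do not depend on $a$.

\subsection{Hiding the planted edge}

Suppose that Theorem~\ref{t:lower} fails, so that $o(n\log n)$ messages suffice for infinitely many $n$. By Markov's inequality, we can fix the coins so that the expected number of messages under $P$ is $o(n\log n)$, and the sum of the errors on $\NO_j$ and $\YES_j$ is at most $0.05$ on average over $j$. Then
\begin{equation}\label{e:error}
\text{for at least half of the levels $j$, the errors on $\NO_j$ and $\YES_j$ sum to at most $0.1$.}
\end{equation}

The \emph{transcript} $\tau$ lists all messages with their rounds, senders and receivers. The \emph{history} of a node is the part of $\tau$ in which it is the sender or the receiver. The number of rounds is polynomial, so histories have a prefix-free encoding with $O(\log n)$ bits per message. Let $n_rB$ be the expected total length of all histories. Then $B=o(L^2)$. By symmetry, the expected length is at most $B$ for one row, and at most $n_rB/q$ for all columns of one thread together.

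A view is \emph{consistent} with a history if a node with this view, given the listed incoming messages, sends exactly the listed outgoing ones. An input produces $\tau$ iff every view is consistent with its history in $\tau$.

\paragraph{The row $u$ and its surroundings.}
From now on, $\lambda$, $\sigma$ and $s$ refer to $u$, and $\ell$ is the history of $u$. The \emph{record} $y$ consists of the ID of $u$ and, for each slot, its bit and its \emph{name}. The name of a slot is the ID of the column to which it points, with one exception: a slot $(j,a,\theta_\sigma)$ with $a\le k$ and bit $0$ is named after the gate.

The record determines the view of $u$. Its names are the IDs of distinct columns, so they are uniformly random distinct column IDs, whatever the other choices are. In particular, $y$ is independent of $\vartheta$, and its bits are independent of the rest of $y$.

For $a\le k$, the \emph{dossier} $D_{j,a}$ of the $(j,a)$-group of $u$ consists of:
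\begin{itemize}
\item the IDs and histories of the columns of the group, and their edges to rows other than $u$ and the helpers;
\item for each helper in the group, its history, its side at level $j$, and its view without the edges to the columns of the group.
\end{itemize}
For $j=0,1,\dots$ in turn, we choose a thread $a_j\le k$ and put $\Delta_j=(D_{j,1},\dots,D_{j,a_j})$. Since $H(\ell)\le B$, the chain rule lets us choose it so that
\begin{equation}\label{e:pin}
I\big(\ell\,;\,D_{j,a_j}\ \big|\ \vartheta,y,\sigma,s,\Delta_{<j},D_{j,<a_j}\big)\le B/k=o(1).
\end{equation}

Fix a level $j$, and write $a=a_j$, $\theta=\theta_\sigma$ and $D=D_{j,a}$. Let $x=(b,z)$, where $b$ is the bit of $u$ in slot $(j,a,\theta)$, and $z$ lists its bits in the slots $(j,a,c)$ with $c>\theta$. Let $y^-$ be the record without these bits. The \emph{context} is
\[
C=(\vartheta,\sigma,y^-,\Delta_{<j},D_{j,<a}).
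\]
We write $P_s$ for $P$ conditioned on the side $s$. Given $C$, define the following objects.
\begin{itemize}
\item $A(\ell)$ is the set of all $x$ for which the view described by $(y^-,x)$ is consistent with $\ell$.
\item $\Phi(x)$, which also depends on $D$, is the probability that all columns and helpers of the group are consistent with their histories. Here $u$ is joined to these columns according to $x$, with $b$ indicating an edge to the gate, and the group bits of the helpers are drawn afresh.
\item $\Bad(\ell,D)$ is the set of $x\in A(\ell)$ with $\Phi(x)\notin[\varphi/2,2\varphi]$, where $\varphi$ is the $\mu$-average of $\Phi$ over $A(\ell)$.
\end{itemize}

Let $\Xi$ consist of all random choices except the group bits of $u$ and of the helpers in its $(j,a)$-group. These bits affect only $u$, those helpers and the columns of the group. Let $\chi(\Xi,\tau)$ indicate that all other nodes are consistent with $\tau$. Then
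\begin{equation}\label{e:lik}
\Pr[\tau\mid\Xi,x]=\chi(\Xi,\tau)\cdot\one[x\in A(\ell)]\cdot\Phi(x).
\end{equation}
This holds under $P_1$, under $\NO_j$ with $x=(0,z)$, and under $\YES_j$ with $x=(1,z)$. In the last case $y^-$ is the same as before planting.

The dossier $D$ is a function of $(\Xi,\tau)$. So is $C$, unless some helper shares two groups of the first $k$ threads with $u$. This event, called a \emph{collision}, is determined by $\Xi$ and has probability at most $(kL)^2n_r/M^2=o(1)$.

The proof rests on three propositions. The first says that the dossiers do not reveal the side of $u$, even together with its record.

\begin{proposition}\label{p:side}
For each $j$, replacing $s$ by an independent uniform bit changes the distribution of $\big(\vartheta,y,\sigma,(D_{j',a'})_{j'\le j,\,a'\le k},\,s\big)$ by $o(1/L)$ in total variation.
\end{proposition}

The second says that $\ell$ is generated as if $x$ were known to $u$ alone, and that on side $1$ the group is indifferent to changes of $x$ within $A(\ell)$.

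\begin{proposition}\label{p:channel}
For each $j$, $C$ and $s\in\{0,1\}$ there are numbers $\alpha_s(\ell)\ge0$ such that
\[
\kappa_s(\ell\mid x)=\alpha_s(\ell)\,\one[x\in A(\ell)]
\]
is a probability distribution on histories for every $x$, and:
\begin{enumerate}
\item[(i)] $P_s(C,x,D,\ell)\approx P(C,x,D)\,\kappa_s(\ell\mid x)$;
\item[(ii)] $P_1(C,x,D,\ell)\approx P(C)\,\one[b=0]\,\mu(z)\,\kappa_1(\ell\mid x)\,P_1(D\mid C,\ell)$;
\item[(iii)] under $P_1$, with probability $1-o(1)$, we have $x\notin\Bad(\ell,D)$ and $\mu(\Bad(\ell,D))\le q^{-1/3}\mu(A(\ell))$.
\end{enumerate}
\end{proposition}

The third says that two histories, one for each side, leave room for $b=1$. For $i\in\{0,1\}$ and histories $\ell^0,\ell^1$, put
\[
m_i=\mu\{z:(i,z)\in A(\ell^0)\cap A(\ell^1)\}.
\]

\begin{proposition}\label{p:pair}
Draw $(C,x,D)$ from $P$, and then independently $\ell^0\sim\kappa_0(\cdot\mid x)$ and $\ell^1\sim\kappa_1(\cdot\mid x)$. For at least two thirds of the levels $j$, we have $m_0\le2m_1$ with probability $1-o(1)$.
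\end{proposition}

We first derive the theorem from these propositions.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take a level $j$ which satisfies both \eqref{e:error} and Prop.~\ref{p:pair}. Given $C$, $\ell^0$ and $z$ with $(0,z)\in A(\ell^0)$, define a random \emph{move}. Draw $\ell^1\sim\kappa_1(\cdot\mid 0,z)$. If $m_0>2m_1$, give up. Otherwise draw $z'$ from $\mu$ conditioned on $(1,z')\in A(\ell^0)\cap A(\ell^1)$. The move \emph{succeeds} if it produces $z'$ with $\Phi(1,z')\ge\Phi(0,z)/4$.

For all $C,\ell^0,\ell^1,z'$ we have
\begin{equation}\label{e:move}
\sum_{z:\,(0,z)\in A(\ell^0)}\mu(z)\Pr[\text{the move from $z$ gives }\ell^1,z']
\ \le\ 2\mu(z')\,\one[(1,z')\in A(\ell^0)]\,\kappa_1(\ell^1\mid1,z').
\end{equation}
Indeed, if the left side is nonzero, then it equals $\alpha_1(\ell^1)\,m_0\,\mu(z')/m_1$, where $m_0\le2m_1$ and $(1,z')$ lies in both sets.

\emph{The move almost always succeeds.} Draw an input from $\NO_j\approx P_0$, and apply the move with $\ell^0=\ell$. By Prop.~\ref{p:channel}(i), the tuple $(C,x,D,\ell^0,\ell^1)$ is within $o(1)$ of the experiment of Prop.~\ref{p:pair}. By (i) and (ii), it is also within $o(1)$ of
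\[
P(C)\,\one[b=0]\,\mu(z)\,\kappa_0(\ell^0\mid x)\,\kappa_1(\ell^1\mid x)\,P_1(D\mid C,\ell^1).
\]
We work with the last distribution. With probability $1-o(1)$, the move does not give up and both conclusions of (iii) hold for $\ell^1$.

Multiply \eqref{e:move} by $\alpha_0(\ell^0)$ and sum over $\ell^0$, using $\sum_{\ell^0}\kappa_0(\ell^0\mid1,z')=1$. It follows that, given $C$, the triple $(\ell^1,D,z')$ has probability at most $2\mu(z')\kappa_1(\ell^1\mid1,z')P_1(D\mid C,\ell^1)$. Hence the probability that the measure bound of (iii) holds, and yet $(1,z')\in\Bad(\ell^1,D)$, is at most
\[
\frac{2q^{-1/3}}{p}\sum_{\ell^1}\alpha_1(\ell^1)\,\mu(A(\ell^1))=\frac{2q^{-1/3}}p=o(1).
\]
So with probability $1-o(1)$, both $(0,z)$ and $(1,z')$ lie in $A(\ell^1)\setminus\Bad(\ell^1,D)$. Then the move succeeds.

\emph{The transcripts overlap.} Fix $\Xi$ without a collision and fix $\tau$. This fixes $C$, $D$ and $\ell^0=\ell$. Apply \eqref{e:lik}, then \eqref{e:move} summed over $\ell^1$, and then \eqref{e:lik} again:
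\begin{align*}
\Pr_{\YES_j}[\tau\mid\Xi]&=\chi\sum_{z':\,(1,z')\in A(\ell)}\mu(z')\,\Phi(1,z')\\
&\ge\frac\chi8\sum_{z:\,(0,z)\in A(\ell)}\mu(z)\,\Phi(0,z)\Pr[\text{the move from $z$ succeeds}]\\
&=\frac18\Pr_{\NO_j}[\tau\text{ and the move succeeds}\mid\Xi].
\end{align*}
Thus the two distributions of $(\Xi,\tau)$ have common mass at least $1/8-o(1)$. The output is determined by $\tau$, since the view of the coordinator is fixed. The planted edge is determined by $\Xi$. It is absent from the graph under $\NO_j$, and belongs to every MST under $\YES_j$. So the two errors sum to at least $1/8-o(1)$, contradicting \eqref{e:error}.
\end{proof}

\subsubsection{The side is hidden: Proof of Prop.~\ref{p:side}}

Let $\Sigma$ list the histories of all helpers and of all columns of the first $k$ threads. Then
\begin{equation}\label{e:sigma}
H(\Sigma)\le hB+kn_rB/q=O(n_r/L^3).
\end{equation}
Write $\mathcal D$ for the list of dossiers in the statement.

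\emph{Step 1: resampling $u$.} Let $\Psi$ consist of $\vartheta$, all IDs, all choices of the helpers, and the following choices of every other row:
\begin{itemize}
\item the first $j$ bits of its address;
\item its indices $\gamma$ and its bits for levels $j'\le j$ and threads $a'\le k$;
\item its side at level $j$, but only if one of these level-$j$ bits at the threshold position is $1$.
\end{itemize}
Then $\mathcal D$ is a function of $(\Psi,\Sigma)$. Given $\Psi$, the remaining choices $R_w$ of the non-helper rows $w$ are independent. By superadditivity, symmetry and \eqref{e:sigma}, we get $I(R_u;\Sigma\mid\Psi)=O(L^{-3})$. So, at a cost of $O(L^{-3/2})$ in total variation, we may redraw $R_u$ given $\Psi$ while keeping $\mathcal D$.

Let $\mathcal E$ be the event that $u$ has bit $0$ at the threshold position for all $j'\le j$ and $a'\le k$. It is determined by $\Psi$, and fails with probability at most $kLp=L^{-2}$. On $\mathcal E$, the redrawn side $s$ is uniform, and independent of $(\Psi,\mathcal D)$ and of all slot bits of $u$. It remains to deal with the names.

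\emph{Step 2: the names.} On $\mathcal E$, the slots with $j'\le j$, $a'\le k$ and position at least the threshold have their names listed in $\mathcal D$. Call the other slots \emph{loose}. Their number is $d\le Lq^2$, and each is named after a column specified by a redrawn index.

We first bound $H(\mathcal D)$. Except with probability $e^{-\Omega(q^3)}$, all groups have $O(q^3)$ rows. This exception is negligible, because all lengths are polynomial. The IDs and edges in a dossier take $O(q^3\cdot Lq^2\log n)$ bits. For fixed $(j',a')$, a history occurs in the dossier of $O(q^3)$ possible choices of $u$. So, by symmetry, the histories in a dossier have expected length $O(q^3B)$. Hence $H(\mathcal D)\le q^6$.

Now add a uniform $i\in[q^7]$ to all redrawn indices, which does not change the distribution. Condition on all choices except $i$ and the IDs of the columns. The $q^7$ values of $i$ give disjoint $d$-tuples of columns for the loose slots. Their IDs have joint entropy at least $q^7d\log(n_c-q^7d)$. Conditioning on $\mathcal D$ loses at most $q^6$ bits on average. By subadditivity, the entropy of the $i$th tuple given $\mathcal D$ falls short of $d\log n_c$, on average, by at most
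\[
O(q^7d^2/n_c)+O(q^6/q^7)=O(1/q).
\]
Thus, at a cost of $O(q^{-1/2})$, we may replace the loose names by independent uniform column IDs. After that, $s$ is independent of the rest of the tuple on $\mathcal E$. The total cost is $O(L^{-3/2})$. \qed

\subsubsection{Shared bits behave as private ones: Proof of Prop.~\ref{p:channel}}

We start with a general statement about deterministic algorithms.

\begin{lemma}\label{l:private}
Let $W$ and $F$ be disjoint sets of nodes. Let the input be determined by a variable $\Gamma$ and by vectors $x_w$, $w\in W$, which given $\Gamma$ are independent with distribution $\mu$. Assume that $x_w$ affects only the views of $w$ and of nodes in $F$. Let $\Sigma$ list the histories of $F$, and let $A_w(\ell_w)$ be the set of values of $x_w$ consistent with a history $\ell_w$. Then:
\begin{enumerate}
\item[(a)] $\sum_w\E\,\KL\big(P(x_w\mid\Gamma,\tau)\,\big\|\,\mu(x_w\mid A_w(\ell_w))\big)\le H(\Sigma)$.
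\item[(b)] There are weights $\alpha_w(\ell_w)\ge 0$, depending on $(\Gamma,\Sigma)$, which sum to $1$ over the histories consistent with any given view of $w$, such that
\[
\sum_w\E\,\KL\big(P(x_w,\ell_w\mid\Gamma,\Sigma)\,\big\|\,\mu(x_w)\,\alpha_w(\ell_w)\,\one[x_w\in A_w(\ell_w)]\big)\le H(\Sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Gamma$ and $\Sigma$, and let $P'$ be the conditional distribution of $((x_w)_w,\tau)$. Let $Q$ be the experiment in which the $x_w$ are drawn independently from $\mu$, the nodes of $F$ blindly send the messages listed in $\Sigma$, and all other nodes follow the algorithm. On inputs which really produce $\Sigma$, the two executions coincide. So $P'$ is $Q$ conditioned on an event of probability $P(\Sigma\mid\Gamma)$, and $\E\,\KL(P'\|Q)\le H(\Sigma)$.

Split the transcript into \emph{steps}, each listing the messages sent by one node in one round, ordered by round and then by ID. Under $Q$, given any initial sequence of steps, the $x_w$ are independent. Each of them is distributed as $\mu$ conditioned on consistency with its own past.

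Expand $\KL(P'\|Q)$ by the chain rule, first along the steps and then along $(x_w)_w$. Let $S_w$ be the sum of the terms for the steps of $w$, and let $T_w=\E\,\KL(P'(x_w\mid\tau)\,\|\,\mu(x_w\mid A_w(\ell_w)))$. Superadditivity, applied to the last term, gives
\[
\sum_w(S_w+T_w)\le\KL(P'\|Q).
\]
This proves (a).

For (b), let $Q_w$ be the experiment in which $x_w\sim\mu$, the node $w$ follows the algorithm, and each step of another node is drawn from $P'$ conditioned on the earlier steps. If those have probability zero, the step is empty. The chain rule gives $\KL(P'(x_w,\tau)\|Q_w)=S_w+T_w$.

In $Q_w$, the other nodes react to $w$ only through its messages. So, for any view of $w$, the probability of a history $\ell_w$ is the indicator of consistency times a number $\alpha_w(\ell_w)$ which does not depend on the view. Passing from $\tau$ to $\ell_w$ cannot increase the divergence.
\end{proof}

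\emph{Proof of (i).} Let $W$ be the non-helper rows, and let $x_w$ be the bits of $w$ at $(j,a)$ above the threshold. Let $\Gamma$ be all other choices. Let $F$ consist of the helpers and the columns of the first $k$ threads. By \eqref{e:sigma} and symmetry, the term of $u$ in Lemma~\ref{l:private}(b) is $o(1)$.

The variables $C$, $s$ and $b$ are functions of $(\Gamma,\Sigma)$. Let $\alpha_s$ be the average of $\alpha_u$ given $C$, $s$ and $b=0$. If this condition has probability zero, take the weights obtained when all other nodes are silent. Averaging preserves the normalization for every view, including those with $b=1$. Since $b=0$ with probability $1-p$, Pinsker's inequality gives
\begin{equation}\label{e:chan}
P_s(C,x,\ell)\approx P_s(C)\,\one[b=0]\,\mu(z)\,\kappa_s(\ell\mid x).
\end{equation}
By \eqref{e:pin}, $P_s(C,x,D,\ell)\approx P_s(C,x,\ell)P_s(D\mid C,x)$. By \eqref{e:chan}, this is within $o(1)$ of $P_s(C,x,D)\kappa_s(\ell\mid x)$. Finally, $P_s(C,x,D)\approx P(C,x,D)$ by Prop.~\ref{p:side}.

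\emph{Proof of (ii) and (iii).} Now let $W$ consist of the helpers and $u$. Let $x_w$ be the group bits of $w$ at $(j,a)$, let $\Gamma$ be all other choices, and let $F$ be the columns of thread $a$. By symmetry, the term of $u$ in Lemma~\ref{l:private}(a) is at most $n_rB/(qh)\le L^7/q$.

Given $(\Gamma,\tau)$, different groups are independent. So the distribution $\pi$ of $x_u$ is the same as given $(\Xi,\tau)$. For $s=1$ we have $x_u=x$, and \eqref{e:lik} yields
\[
\pi(x)=\mu(x\mid A(\ell))\,\Phi(x)/\varphi .
\]
Let $\delta$ be the total variation distance between $\pi$ and $\mu(\cdot\mid A(\ell))$. Under $P_1$ we have $\E\delta=O(\sqrt{L^7/q})$. Moreover, $\mu(\Bad\mid A(\ell))\le4\delta$ and $\pi(\Bad)\le5\delta$. Markov's inequality gives (iii).

Unless there is a collision, $(C,\ell,D)$ is a function of $(\Xi,\tau)$. Therefore
\[
P_1(C,x,D,\ell)\approx P_1(C,\ell,D)\,\mu(x\mid A(\ell))\approx P_1(C,x,\ell)\,P_1(D\mid C,\ell).
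\]
Together with \eqref{e:chan} and Prop.~\ref{p:side}, this gives (ii). \qed

\subsubsection{Two histories miss the threshold: Proof of Prop.~\ref{p:pair}}

\emph{Step 1: a history for every address.} Draw $(\vartheta,y)$ from $P$, and go down the binary tree of prefixes. At a prefix $\sigma$ of level $j$, draw $\Delta_j$ from $P$ conditioned on $\vartheta$, on $y$, on the address of $u$ starting with $\sigma$, and on the values $\Delta_{<j}$ drawn at the ancestors of $\sigma$. At each leaf $\lambda$, draw a history $\ell_\lambda$ in the same way. Use a dummy value when the condition has probability zero.

Along a uniformly random path, this process differs from $P$ only in that each next address bit is uniform given the past. By Prop.~\ref{p:side}, summed over the $L$ levels, the two distributions are within $o(1)$.

Choose a uniform prefix $\sigma$ of level $j$, and let $\ell^s$ be the history at a uniform leaf below $\sigma s$. Then $(C,x,D,\ell^s)$ is within $o(1)$ of $P_s$. Moreover, $\ell^0$ and $\ell^1$ are independent given $(C,x,D)$. By Prop.~\ref{p:channel}(i), applied to each side in turn, the tuple $(C,x,D,\ell^0,\ell^1)$ is within $o(1)$ of the experiment in the statement. So it suffices to analyse this tuple.

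Put $B'=L\sqrt B=o(L^2)$, and replace all histories longer than $B'$ by the dummy value. As $B/B'=o(1)$, with probability $1-o(1)$ neither $\ell^0$ nor $\ell^1$ is a dummy. In that case both are consistent with $y$.

\emph{Step 2: entropy.} This step is an entropy version of the counting argument of \cite{GPPR04,KKKP04}. For $0\le j\le L$, let $\rho_j$ select an independent uniform leaf below each string of length $j$. Let $T_j$ be the list of the $2^j$ histories at these leaves. Write $\vartheta_j$ for the thresholds of level $j$, and put
\[
\eta_j=2^{-j}H(T_j\mid y,\vartheta_{<j},\rho_j),\qquad
\iota_j=I(\theta_\sigma\,;\,y,\ell^0,\ell^1\mid\sigma).
\]
Split $T_{j+1}$ into two lists by separating each pair of siblings at random. Each list, together with its leaves, is distributed as $(T_j,\rho_j)$. Hence
\begin{align*}
2^{j+1}\eta_j&\ge H(T_{j+1}\mid y,\vartheta_{<j},\rho_{j+1})\\
&=2^{j+1}\eta_{j+1}+I(\vartheta_j;T_{j+1}\mid y,\vartheta_{<j},\rho_{j+1})
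\ \ge\ 2^{j+1}\eta_{j+1}+2^j\iota_j .
\end{align*}
The last inequality is superadditivity, as the thresholds are independent of each other, of $y$ and of $\rho_{j+1}$. Summing over $j$ gives $\sum_j\iota_j\le2\eta_0\le2(B'+1)$. So at least two thirds of the levels have $\iota_j\le6(B'+1)/L=o(L)$. Fix such a level.

\emph{Step 3: two histories block few positions.} Let $\xi_1,\dots,\xi_q$ be the bits of $y$ at $(j,a_j)$. Fix the rest of $y$, and fix any two histories. Let $Z_c$ be the probability, given $\xi_1,\dots,\xi_c$, that the view is consistent with both. Given $\xi_1,\dots,\xi_{c-1}$, let $m_0(c)$ and $m_1(c)$ be the values of $Z_c$ for $\xi_c=0$ and $\xi_c=1$. Call the position $c$ \emph{blocked} if $m_0(c)>2m_1(c)$. Note that $m_i(\theta)=m_i$.

We have
\[
\E\big[\sqrt{Z_c}\mid\xi_{<c}\big]^2=Z_{c-1}-p(1-p)\Big(\sqrt{m_0(c)}-\sqrt{m_1(c)}\Big)^2 .
\]
At a blocked position, the last square is at least $m_0(c)/12\ge Z_{c-1}/12$. Let $N_c$ count the blocked positions up to $c$. Then $\sqrt{Z_c}\,(1-p/50)^{-N_c}$ is a supermartingale. So the probability that the view is consistent with both histories and $N_q>\sqrt q$ is at most $(1-p/50)^{\sqrt q}$.

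There are at most $2^{2B'}$ pairs of histories of length at most $B'$. By the union bound, with probability $1-o(1)$, every such pair which is consistent with $y$ blocks at most $\sqrt q$ positions. In particular, this holds for $(\ell^0,\ell^1)$.

The set of blocked positions is a function of $(y,\ell^0,\ell^1)$, while $\theta$ is uniform in $[q]$. By Fano's inequality for lists, $\theta$ is blocked with probability at most
\[
o(1)+\frac{\iota_j+1}{\log\sqrt q}=o(1).
\]
That is, $m_0\le2m_1$ with probability $1-o(1)$. \qed

\section{Conclusions}

For randomized algorithms with polynomially many rounds, a spanning forest takes $\Theta(n)$ messages of the congested clique and MST takes $\Theta(n\log n)$. Hence no reduction of MST to connectivity can preserve the number of messages in the way that the known one preserves the number of rounds.

We have not optimized the polylogarithmic running times, and we do not know how few rounds are compatible with $O(n)$ messages for connectivity. Our algorithms also depend on direct access to a coordinator. In KT$_1$ CONGEST, the message complexity of MST now lies between $\Omega(n\log n)$ and $O(n\log^2n/\log\log n)$.

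\begin{thebibliography}{99}\small

\bibitem{AGM12} K.~J. Ahn, S.~Guha, A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.

\bibitem{AGPV90} B.~Awerbuch, O.~Goldreich, D.~Peleg, R.~Vainish. A trade-off between information and communication in broadcast protocols. \emph{J. ACM} 37(2), 1990.

\bibitem{Blo70} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM} 13(7), 1970.

\bibitem{Cha99} T.~M. Chan. Geometric applications of a randomized optimization technique. \emph{Discrete Comput. Geom.} 22(4), 1999.

\bibitem{GPPR04} C.~Gavoille, D.~Peleg, S.~P\'erennes, R.~Raz. Distance labeling in graphs. \emph{J. Algorithms} 53(1), 2004.

\bibitem{GP16} M.~Ghaffari, M.~Parter. MST in log-star rounds of congested clique. PODC 2016.

\bibitem{HW07} J.~H{\aa}stad, A.~Wigderson. The randomized communication complexity of set disjointness. \emph{Theory of Computing} 3, 2007.

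\bibitem{HPPSS15} J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, M.~Scquizzato. Toward optimal bounds in the congested clique: graph connectivity and MST. PODC 2015.

\bibitem{JN18} T.~Jurdzi\'nski, K.~Nowicki. MST in $O(1)$ rounds of congested clique. SODA 2018. arXiv:1707.08484.

\bibitem{KKKP04} M.~Katz, N.~A. Katz, A.~Korman, D.~Peleg. Labeling schemes for flow and connectivity. \emph{SIAM J. Comput.} 34(1), 2004.

\bibitem{KKT15} V.~King, S.~Kutten, M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. PODC 2015. arXiv:1502.03320.

\bibitem{KK07} A.~Korman, S.~Kutten. Distributed verification of minimum spanning trees. \emph{Distributed Computing} 20(4), 2007.

\bibitem{LPPP05} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, D.~Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. \emph{SIAM J. Comput.} 35(1), 2005.

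\bibitem{Lov79} L.~Lov\'asz. On determinants, matchings, and random algorithms. FCT 1979.

\bibitem{NY19} J.~Nelson, H.~Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA 2019.

\bibitem{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.} 39(2), 1991.

\bibitem{Now21} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. STOC 2021. arXiv:1912.04239.

\bibitem{PS16} S.~V. Pemmaraju, V.~B. Sardeshmukh. Super-fast MST algorithms in the congested clique using $o(m)$ messages. FSTTCS 2016. arXiv:1610.03897.

\end{thebibliography}

\end{document}
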